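# Which Prediction Markets Are Budget Additive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market is *budget additive* if two traders who share a belief, acting in turn, move the prices exactly as one trader holding both budgets would. Devanur, Dudík, Huang and Pennock proved that an *acute angles* condition is sufficient for this property, and conjectured that it is necessary. We give a necessary and sufficient condition under the same assumptions on the cost function. Their conjecture is true for all market makers whose prices stay in the convex hull of the outcomes, and false without that restriction. We then ask which sets of securities can be priced in a budget additive way. When the outcomes span a polygon, it must be a triangle or a trapezoid, and all of these work. Under a nondegeneracy assumption on the cost, we obtain a full classification for simple polytopes of any dimension.

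## 1 INTRODUCTION

Suppose that we want to forecast the number $k$ of storms in the coming season. We can offer one security paying $k$ and another paying $k^2$, and read the mean and the variance from their prices. An automated market maker [1, 9] quotes these prices using a convex cost function, and a risk-neutral trader does best by moving them to her own expectations. A trader with a limited budget stops short. We would hope that others who agree with her can finish the job with no more money than she would have needed.

Devanur, Dudík, Huang and Pennock [4] call this property *budget additivity*. Their main theorem derives it from an acute angles condition on curves called Bregman perpendiculars. They verify the condition for several markets, including independent questions priced by the logarithmic market scoring rule, and they conjecture its necessity. A sufficient condition leaves a designer with two questions. If the condition fails, does additivity fail too? And if it does, would another cost function help?

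Our main result answers the first question. A market is budget additive at interior beliefs if and only if acute angles hold on the parts of the perpendiculars that lie inside the convex hull $M$ of the outcomes (Theorem 4.2). We need neither strict convexity nor second derivatives of the cost. This proves the conjecture whenever prices are confined to $M$. When they are not, the original condition also constrains prices that no trader ever chooses, and we give a counterexample. For smooth costs, the characterization becomes a test on the Hessian: the projection of each price vector on the affine hull of each face must land in that face.

Necessity lets us address the second question. In the plane, some cost function is budget additive exactly when $M$ is a triangle or a trapezoid. In particular, no cost function makes the storm market budget additive once $k$ has five possible values. Among simple polytopes of any dimension, nondegenerate budget additive costs exist exactly for the *two-stage* markets (Theorem 5.3). These consist of independent questions, followed by further questions whose stakes depend affinely on the first answers. For polytopes that are not simple we obtain obstructions, but no classification.

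**Proof overview and techniques.** As the budget grows, the optimal price is the Bregman projection of the initial state on a copy of $M$ that shrinks towards the belief. We show that additivity holds exactly when the face containing this projection can only decrease. For necessity, we invent an earlier trader who brought the market to its current state and whose worst outcomes form exactly the current face. Additivity forces the worst outcomes of the next trader to include a subface of it.

For the classification, we apply acute angles at the vertices of $M$. If a two-dimensional face widens as it leaves an edge, the conjugate of the cost must have infinite slope at that edge. Infinite slope at a facet, in turn, forces all remaining vertices to lie at the same height above it. Few polytopes satisfy both requirements.

**Other related work.** The budget constraint is due to Fortnow and Sami [6]. Frongillo and Waggoner [7] also consider small budgets, in an axiomatic study that addresses different questions. We take the model, the optimality conditions and the perpendiculars from [4], and our sufficiency proof follows their idea of tracking perpendiculars through decreasing faces.

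Our result for the quadratic cost uses the classical theory of non-obtuse polytopes [2, 11]. The classification uses a theorem of Wiemeler [13], in the form given by Yu and Masuda [14]. Curtis, Le and Lowen [3] describe the simple polytopes whose two-dimensional faces are triangles and trapezoids. Our coordinate calculations overlap with their structure theory, but budget additivity selects a smaller class. Two-level polytopes are studied in [8], and the fact that the simple ones are products of simplices goes back to [10].

## 2 PRELIMINARIES

**Markets.** The outcomes form a finite set $\Omega\subseteq\mathbb R^n$, and $M=\operatorname{conv}\Omega$ has dimension $d\ge1$. A cost function $C:\mathbb R^n\to\mathbb R$ assigns the price vector $p(q)=\nabla C(q)$ to the state $q$. Moving the state from $q$ to $q'$ has utility

$$U(q',\nu;q)=(q'-q)\cdot\nu-C(q')+C(q)$$

under the outcome or belief $\nu$. Utilities of consecutive trades add up.

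**Assumptions on the cost function.** As in [4], all costs are convex and differentiable, and their conjugates satisfy $M\subseteq\operatorname{dom}C^*$ and $\operatorname{ri}M\subseteq\operatorname{ri}\operatorname{dom}C^*$. Here $\operatorname{ri}$ denotes relative interior. Put $\tilde M=M$ if $M\subseteq\operatorname{ri}\operatorname{dom}C^*$, and $\tilde M=\operatorname{ri}M$ otherwise.

Let $R$ equal $C^*$ on $M$ and $+\infty$ elsewhere. Write $X^\perp$ for the set of vectors $u$ such that $u\cdot x$ is constant on $X$. By [12, Theorems 10.2, 23.4, 23.5, 23.8 and 26.3], $R$ is continuous on $M$, it is strictly convex on $\tilde M$, and

$$\partial R(\nu)=p^{-1}(\nu)+M^\perp\ne\emptyset\qquad\text{for }\nu\in\operatorname{ri}M.\tag{2.1}$$

We write $R_q(\nu)=R(\nu)-q\cdot\nu$. On $M$ this differs by a constant from the Bregman divergence $D(q,\nu)=C(q)+C^*(\nu)-q\cdot\nu$. If a minimizer of $R_q$ over a convex set lies in $\operatorname{ri}M$, it is the only minimizer.

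**Budget constraints.** For a belief $\mu\in M$ and a budget $B\ge0$, let $\hat Q(B;q_0)$ be the set of solutions of

$$\max_q\ U(q,\mu;q_0)\quad\text{subject to}\quad U(q,\omega;q_0)\ge-B\ \text{ for all }\omega\in\Omega.$$

Let $\hat Q(q_0)=\bigcup_{B\ge0}\hat Q(B;q_0)$. The state $q_0$ is *arbitrage-free* if $q_0\in\hat Q(0;q_0)$. All states with prices in $\operatorname{ri}M$ are arbitrage-free, and so are all solutions [4, Appendix C.1].

**Definition 2.1 (Budget additivity [4]).** The market is *budget additive on* $M'\subseteq M$ if the following holds for every $\mu\in M'$, every arbitrage-free $q_0$ with $p(q_0)\in M'$, and all $B,B'\ge0$. Whenever $q\in\hat Q(B;q_0)$ and $q'\in\hat Q(B';q)$, both prices lie in $M'$ and $q'\in\hat Q(B+B';q_0)$.

When no set is named, we mean $M'=\operatorname{ri}M$.

**Faces and optimality.** We regard faces of $M$ as convex sets, and call a face *proper* if it is neither empty nor $M$. The *witness cone* $K(X)$ of a face $X$ consists of the vectors $u$ such that every point of $X$ minimizes $u\cdot\nu$ over $M$. It is a closed convex cone containing $M^\perp$, and it grows as $X$ shrinks.

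For $\nu\in M\setminus\{\mu\}$, let $x$ be the last point of $M$ on the ray from $\mu$ through $\nu$, and write $\nu=t\mu+(1-t)x$. We call $t$ the *level* of $\nu$. The *minimal face* $X_\nu$ is the face with $x$ in its relative interior. It is the smallest face $X$ with $\nu\in\operatorname{conv}(X\cup\{\mu\})$. The belief itself has level $1$ and $X_\mu=\emptyset$.

**Lemma 2.2 (KKT lemma [4, Lemma 3.1 and Appendix C]).** *Let $q_0$ be arbitrage-free. Then $q\in\hat Q(B;q_0)$ if and only if one of the following holds:*

1. *$p(q)=\mu$ and $q$ satisfies the budget constraints;*
2. *$p(q)\in M\setminus\{\mu\}$, $q-q_0\in K(X_{p(q)})$, and $U(q,x;q_0)=-B$ for all $x\in X_{p(q)}$.*

The divergence $D(q,\nu)$ is nonnegative and vanishes only when $\nu=p(q)$. Hence

$$U(q,p(q_0);q_0)\le0\le U(q,p(q);q_0),\tag{2.2}$$

and both inequalities are strict unless $p(q)=p(q_0)$. If $p(q_0)\in M$, the first inequality shows that the number $B$ determined by case 2 is automatically nonnegative. If $\mu,p(q_0)\in\operatorname{ri}M$, the second shows that all solutions have prices in $\operatorname{ri}M$, because a boundary price would belong to its own minimal face.

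## 3 SOLUTIONS AS PROJECTIONS

Fix $\mu\in\operatorname{ri}M$. For a nonempty face $X$ and $t\in(0,1]$, put

$$X^t=t\mu+(1-t)X\subseteq\operatorname{ri}M.$$

The minimizer of $R_q$ over $X^t$ is unique, and by compactness it is continuous in $t$. For $X=M$ we denote it by $\pi_t(q)$.

Let $Y\subseteq X$ be faces, $t<1$, and $y\in\operatorname{ri}Y^t$. By first-order optimality [12, Theorem 27.4], $y$ minimizes $R_q$ over $X^t$ if and only if there is $q_y\in\partial R(y)$ such that every point of $Y$ minimizes the linear function $q_y-q$ over $X$. In particular,

$$y=\pi_t(q)\iff\partial R(y)\cap[q+K(Y)]\ne\emptyset.\tag{3.1}$$

**Lemma 3.1.** *Let $p(q)\in\operatorname{ri}M$ have level $t_0<1$. The prices of the states in $\hat Q(q)$ are exactly the points $\pi_t(q)$ with $t_0\le t\le1$, and each such point has level $t$.*

*Proof.* The global minimizer of $R_q$ is $p(q)$, so $\pi_t(q)=p(q)$ for $t\le t_0$. For $t_0\le t<1$ we have $p(q)\notin\operatorname{ri}M^t$. Thus $\pi_t(q)$ lies on the relative boundary of $M^t$, that is, at level $t$. By (2.1), (3.1) and Lemma 2.2, a point of level $t\in(0,1)$ is the price of a solution exactly when it equals $\pi_t(q)$. Finally, a large enough budget reaches $\pi_1(q)=\mu$. ∎

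**Definition 3.2.** The market has *nested faces* if $X_{p(q')}\subseteq X_{p(q)}$ whenever $\mu,p(q)\in\operatorname{ri}M$ and $q'\in\hat Q(q)$.

If $p(q)=\mu$, then $p(q')=\mu$ and the inclusion is trivial. By Lemma 3.1 and (2.1), having nested faces therefore means that for all $\mu\in\operatorname{ri}M$, all proper faces $Y$ and all $0<t<s<1$,

$$y\in\operatorname{ri}Y^t\ \text{ and }\ q\in\partial R(y)\quad\Longrightarrow\quad\pi_s(q)\in Y^s.\tag{3.2}$$

## 4 CHARACTERIZING BUDGET ADDITIVITY

For a proper face $X$ and a point $\nu\in\operatorname{ri}M$, consider the parallel affine spaces

$$A_\lambda=\operatorname{aff}X+\lambda(\nu-x),$$

where $x\in X$ is arbitrary. Note that $\nu\in A_1$. If $p(q)=\nu$, the *perpendicular* to $X$ at $q$ consists of the minimizers of $D(q,\cdot)$ over the spaces $A_\lambda$ that lie in $\operatorname{ri}\operatorname{dom}C^*$.

The *acute angles* condition of [4, Definition 5.1] requires every point of the perpendicular with $\lambda\ge1$ to be the price of a state in $q+K(X)$. When $\tilde M=M$, it imposes a similar requirement at boundary prices. Theorem 5.2 of [4] states that acute angles imply budget additivity on $\tilde M$. We keep only the part of the condition that concerns $\operatorname{ri}M$.

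**Definition 4.1.** *Interior acute angles* hold if, for every proper face $X$, every $\nu\in\operatorname{ri}M$, every $q\in\partial R(\nu)$ and every $\lambda>1$,

$$\nu'\in\operatorname{ri}M\text{ minimizes }R_q\text{ over }A_\lambda\quad\Longrightarrow\quad\partial R(\nu')\cap[q+K(X)]\ne\emptyset.\tag{4.1}$$

**Theorem 4.2 (Characterization of budget additivity).** *The following are equivalent:*

- *(a) The market is budget additive.*
- *(b) The market has nested faces.*
- *(c) Interior acute angles hold.*
- *(d) For all $X,\nu,q$ as in Definition 4.1, there is $\varepsilon>0$ such that (4.1) holds for $1<\lambda<1+\varepsilon$.*

In particular, additivity depends only on the pair $(M,R)$ and is preserved by affine changes of coordinates. If $\operatorname{dom}C^*=M$, then $\tilde M=\operatorname{ri}\operatorname{dom}C^*=\operatorname{ri}M$, and by (2.1) the two versions of acute angles coincide. This gives the converse conjectured in [4].

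**Corollary 4.3.** *If $\operatorname{dom}C^*=M$, the market is budget additive on $\tilde M$ if and only if acute angles hold for every face.*

Interior acute angles also control the boundary. The next statement is proved in Appendix A.

**Proposition 4.4.** *Suppose that $\tilde M=M$ and the market is budget additive on $\operatorname{ri}M$. Then the conclusion of Definition 2.1 holds on $M$ whenever $B>0$. If $C$ is strictly convex, it also holds for $B=0$.*

The hypothesis of Corollary 4.3 cannot be dropped.

**Example 4.5 (Additivity without acute angles).** Let $\Omega=\{0,1\}^2$, and define $C$ by

$$C^*(\nu)=\tfrac12\|\nu\|^2+\tfrac12\max\{0,\nu_1-\nu_2-1\}^2\qquad(\nu\in\mathbb R^2).$$

This function is differentiable and strongly convex, so $C$ satisfies our assumptions and is strictly convex. The only state with price $\nu\in M$ is $q=\nu$, and there $C(q)=\frac12\|q\|^2$. By Lemma 2.2, the solution sets are those of the quadratic cost. Hence the market is budget additive on $\tilde M=M$ [4, Theorem 5.2 and Corollary 5.4].

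The perpendicular to the vertex $0$ at $q=(\frac34,\frac14)$ reaches the price $(3,1)$, whose only state is $(4,0)$. The cone $K(\{0\})$ is the nonnegative quadrant, which does not contain $(4,0)-q$. Thus acute angles fail.

**A test for smooth costs.** Suppose that, in coordinates on $\operatorname{aff}M$, the function $R$ has a continuous positive definite Hessian $H(\nu)$ on $\operatorname{ri}M$. The *foot* $f_X(\nu)$ is the orthogonal projection of $\nu$ on $\operatorname{aff}X$ in the inner product $H(\nu)$. The following two results are also proved in Appendix A.

**Theorem 4.6.** *For such a cost, the following are equivalent:*

- *(a) The market is budget additive.*
- *(b) $H(\nu)(\nu-f_X(\nu))\in K(X)$ for all $\nu\in\operatorname{ri}M$ and all proper faces $X$.*
- *(c) $f_X(\nu)\in X$ for all $\nu\in\operatorname{ri}M$ and all proper faces $X$.*

**Corollary 4.7 (Quadratic cost).** *Let $d\ge2$. The cost $\frac12\|q\|^2$ is budget additive on $M$ if and only if $M$ is an orthogonal product of simplices with no obtuse dihedral angles.*

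### 4.1 Proof of Theorem 4.2

Clearly (c) implies (d). We prove four further implications.

**Part 1: (b) implies (a).** Let $q\in\hat Q(B;q_0)$ and $q'\in\hat Q(B';q)$. Since utilities add, $q'$ is feasible from $q_0$ with budget $B+B'$. If $p(q')=\mu$, it is optimal.

Otherwise, $X=X_{p(q')}$ is a nonempty subface of $X_{p(q)}$. By Lemma 2.2, both $q-q_0$ and $q'-q$ lie in $K(X)$, and the two trades have utilities $-B$ and $-B'$ on $X$. Their sum lies in $K(X)$ and has utility $-B-B'$ on $X$. The same lemma gives $q'\in\hat Q(B+B';q_0)$.

**Part 2: (a) implies (b).** Let $\nu=p(q)\in\operatorname{ri}M\setminus\{\mu\}$ and $X=X_\nu$. Choose $u$ whose set of minimizers over $M$ is exactly $X$. As $\delta\downarrow0$, the minimizers of $R_{q-\delta u}$ tend to $\nu$. So for small $\delta>0$, equation (2.1) provides a state $q_0\in q-\delta u+M^\perp$ with $p(q_0)\in\operatorname{ri}M$. By Lemma 2.2 and (2.2), we have $q\in\hat Q(B;q_0)$ for some $B\ge0$, and

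$$\{x\in M:\ U(q,x;q_0)=-B\}=X.$$

Now let $q'\in\hat Q(B';q)$ and $x'\in X_{p(q')}$. By additivity, $q'\in\hat Q(B+B';q_0)$. Two applications of Lemma 2.2 give

$$U(q',x';q_0)=-B-B',\qquad U(q',x';q)=-B'.$$

Subtracting, we obtain $U(q,x';q_0)=-B$, so $x'\in X$.

**Part 3: (b) implies (c).** Take $X,\nu,q,\lambda,\nu'$ as in (4.1), and pick $x\in\operatorname{ri}X$. Choose $s<1$ so close to $1$ that the belief $\mu=x+(\nu'-x)/s$ lies in $\operatorname{ri}M$. With $t=s/\lambda$, we have

$$\nu'\in\operatorname{ri}X^s,\qquad\operatorname{aff}X^s=A_\lambda,\qquad\operatorname{aff}X^t=A_1.$$

We first show that $\nu\in\operatorname{ri}X^t$. Let $y$ minimize $R_q$ over $X^t$, and let $Y\subseteq X$ be the face with $y\in\operatorname{ri}Y^t$. There is $q_y\in\partial R(y)$ such that the points of $Y$ minimize $q_y-q$ over $X$. By (3.2), the point $z=\pi_s(q_y)$ lies in $Y^s$. It therefore minimizes both $R_{q_y}$ and the linear function $q_y-q$ over $X^s$. Their sum is $R_q$, so $z=\nu'$.

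Since $\nu'\in\operatorname{ri}X^s$, this forces $Y=X$. Hence $y\in\operatorname{ri}X^t$, so $y$ minimizes $R_q$ over all of $A_1$. It follows that $y=\nu$.

We can now apply (3.2) to $\nu$ and $q$. It gives $\pi_s(q)\in X^s$, and thus $\pi_s(q)=\nu'$. Equation (3.1) yields the conclusion of (4.1).

**Part 4: (d) implies (b).** Let $X$ be a proper face, $0<t_0<1$, and $q\in\partial R(\nu)$ with $\nu\in\operatorname{ri}X^{t_0}$. The set

$$T=\{t\in[t_0,1]:\ \pi_t(q)\in X^t\}$$

is closed and contains $t_0$. To prove (3.2), it suffices to show that $T$ contains an interval to the right of each of its points $t<1$.

Let $y=\pi_t(q)\in\operatorname{ri}Y^t$, where $Y\subseteq X$. By (3.1), there is $q_y\in\partial R(y)\cap[q+K(Y)]$. Let $y_s$ minimize $R_{q_y}$ over $Y^s$. Then $y_t=y$, and by continuity $y_s\in\operatorname{ri}Y^s$ for $s$ slightly larger than $t$. So $y_s$ minimizes $R_{q_y}$ over $\operatorname{aff}Y^s$, which is the space $A_{s/t}$ associated with $Y$ and $y$.

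For $s$ close enough to $t$, condition (d) shows that $\partial R(y_s)$ meets $q_y+K(Y)\subseteq q+K(Y)$. By (3.1), $\pi_s(q)=y_s\in X^s$, so $s\in T$. ∎

## 5 OUTCOME SPACES THAT ALLOW ADDITIVITY

We now fix the securities and let the cost vary. Call a cost *nondegenerate* if $R$ is not affine on any edge of $M$. This holds whenever $C^*$ is strictly convex on $M$. Call a cost *open* if $p(q)\in\operatorname{ri}M$ for all $q$. The quadratic cost is nondegenerate. The log-partition cost $\ln\sum_{\omega\in\Omega}e^{q\cdot\omega}$ is both nondegenerate and open.

A polytope is *two-level at a facet* $F$ if all vertices outside $F$ have the same distance from $\operatorname{aff}F$. It is *two-level* if this holds at every facet. It then has at most $2^d$ vertices, since $d$ independent facet distances determine a point. We count parallelograms as trapezoids.

**Theorem 5.1 (Obstructions).** *Suppose that the market is budget additive.*

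- *(a) If the cost is open, then $M$ is two-level.*
- *(b) If the cost is nondegenerate, or if $d=2$, then every two-dimensional face of $M$ is a triangle or a trapezoid.*

The proof is in Appendix B. For example, if securities pay the ranks of three or more candidates, then $M$ has a hexagonal face. No open or nondegenerate cost is budget additive for this market.

**Definition 5.2.** A polytope is *two-stage* if it is affinely isomorphic to

$$\{(y,x_1,\dots,x_r):\ y\in P,\ x_i\in w_i(y)\Delta_i\},$$

where $r\ge0$, each $\Delta_i$ is a probability simplex, $P$ is a product of probability simplices, and each $w_i$ is an affine function that is positive on $P$.

Recall that $M$ is *simple* if each vertex lies on exactly $d$ facets.

**Theorem 5.3 (Classification for simple polytopes).** *Let $M$ be simple.*

- *(a) A nondegenerate budget additive cost exists if and only if $M$ is two-stage. In that case, for all large enough $\kappa$, one such cost is the conjugate of*

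$$R(y,x)=\kappa\sum_jy_j\ln y_j+\sum_{i=1}^r\frac{\|x_i\|^2}{2w_i(y)}\qquad\text{on }M.\tag{5.1}$$

- *(b) An open budget additive cost exists if and only if $M$ is affinely isomorphic to a product of simplices.*

The proof is in Appendix C. Triangles and trapezoids are two-stage, so the two theorems settle the planar case with no additional assumption on the cost.

**Corollary 5.4.** *A polygon admits a budget additive cost if and only if it is a triangle or a trapezoid. In particular, securities paying $k$ and $k^2$ admit none if $k$ takes at least five values.*

The restriction to simple polytopes in Theorem 5.3 matters.

**Example 5.5 (Cross-polytopes).** For the log-partition cost, $H(p(q))$ is the inverse covariance matrix of the distribution proportional to $e^{q\cdot\omega}$. Let $g$ be the affine function that vanishes on $X$ and has gradient $H(\nu)(\nu-f_X(\nu))$. Then $\operatorname{Cov}(g,g')=\mathbb E g'$ for every affine $g'$ vanishing on $X$. So $g$ is a positive multiple of the least-squares approximation of the constant $1$ by such functions. Theorem 4.6(b) asks that this approximation be nonnegative on $\Omega$.

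Let $\Omega=\{\pm e_1,\dots,\pm e_n\}$. Up to symmetry, $X=\operatorname{conv}\{e_1,\dots,e_k\}$. The approximation has values $0$ and $2c$ at $e_i$ and $-e_i$ for $i\le k$, and values $c\pm b_j$ at $\pm e_j$ for $j>k$. For fixed $c$, the optimal $b_j$ satisfy $|b_j|\le|1-c|$ and leave an error $\alpha(1-2c)^2+\beta(1-c)^2$, with $\alpha>0$ and $\beta\ge0$. Hence $c\in[\frac12,1]$, and all values are nonnegative. The market is budget additive, although $M$ is not simple for $n\ge3$.

## A BOUNDARY BELIEFS AND SMOOTH COSTS

*Proof of Proposition 4.4.* Let $q\in\hat Q(B;q_0)$ and $q'\in\hat Q(B';q)$. If $B=0$, the budget constraints and (2.2) give $p(q)=p(q_0)$. For strictly convex $C$ this means $q=q_0$, and there is nothing to prove.

Let $B>0$. By Part 1 of Section 4.1, it suffices to show that $X_{p(q')}\subseteq X$, where $X=X_{p(q)}$. We may assume that neither price equals $\mu$. Write $\nu=p(q)=t\mu+(1-t)x$ with $x\in\operatorname{ri}X$. Lemma 2.2 and (2.2) give $t>0$.

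Let $s$ be the level of $p(q')$. By Lemma 2.2, $p(q')$ minimizes $R_q$ over $s\mu+(1-s)M$. The minimizer is unique, since $R$ is now strictly convex on $M$. If $s\le t$, it equals $\nu$ and we are done. So assume $s>t$.

Let the affine inequalities $\ell_j\ge0$ define the facets of $M$, and let $\nu_\varepsilon\in\operatorname{ri}M$ minimize $R_q-\varepsilon\sum_j\ln\ell_j$. Then $\nu_\varepsilon\to\nu$ as $\varepsilon\downarrow0$, and

$$q+\varepsilon\sum_j\frac{\nabla\ell_j}{\ell_j(\nu_\varepsilon)}\in\partial R(\nu_\varepsilon).$$

Write this vector as $q_\varepsilon+u_\varepsilon$, where $u_\varepsilon$ collects the terms of the facets containing $\nu$. Then $q_\varepsilon\to q$. Those facets also contain $X$, so $u_\varepsilon\in K(X)$.

Fix $t'\in(t,s)$ and put $\mu_\varepsilon=x+(\nu_\varepsilon-x)/t'$. If $\ell_j(\nu)=0$, then $\ell_j(\mu_\varepsilon)=\ell_j(\nu_\varepsilon)/t'>0$. Every other $\ell_j$ is positive on the open segment $(x,\mu)$, which contains the limit of $\mu_\varepsilon$. Thus $\mu_\varepsilon\in\operatorname{ri}M$ for small $\varepsilon$.

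By (3.2), the minimizer of $R_{q_\varepsilon+u_\varepsilon}$ over $s\mu_\varepsilon+(1-s)M$ lies in $s\mu_\varepsilon+(1-s)X$. It also minimizes $u_\varepsilon$ over the former set, and hence minimizes $R_{q_\varepsilon}$ there. Letting $\varepsilon\downarrow0$ and then $t'\downarrow t$, we obtain $p(q')\in s\mu+(1-s)X$. Therefore $X_{p(q')}\subseteq X$. ∎

*Proof of Theorem 4.6.* We work in coordinates on $\operatorname{aff}M$. Near $\lambda=1$, the minimizer $\gamma=\gamma(\lambda)$ in (4.1) is determined by

$$\gamma\in A_\lambda,\qquad\nabla R(\gamma)-\nabla R(\nu)\in X^\perp.$$

By the implicit function theorem, it is continuously differentiable. Its derivative differs from $\nu-x$ by a vector parallel to $X$, and is mapped into $X^\perp$ by $H(\gamma)$. The only such vector is $(\gamma-f_X(\gamma))/\lambda$. Hence

$$\frac{d}{d\lambda}\nabla R(\gamma)=\frac1\lambda H(\gamma)\bigl(\gamma-f_X(\gamma)\bigr).$$

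Since $K(X)$ is a closed convex cone, differentiating at $\lambda=1$ shows that Theorem 4.2(d) implies (b). Integrating shows the converse. So (a) and (b) are equivalent.

To compare (b) and (c), fix $\nu$ and use the inner product $H(\nu)$. Abbreviate $f_X=f_X(\nu)$, with $f_M=\nu$. Consider a pair of nonempty faces in which $X$ is a facet of $Y$. Then $f_Y-f_X=c_{XY}n_{XY}$ for a scalar $c_{XY}$, where $n_{XY}$ is the inward unit normal to $X$ within $\operatorname{aff}Y$. We have $f_Y\in Y$ exactly when $c_{XY}\ge0$ for all facets $X$ of $Y$.

On directions parallel to $Y$, the linear function $\langle\nu-f_X,\cdot\rangle$ agrees with $c_{XY}\langle n_{XY},\cdot\rangle$. The faces $Y$ having $X$ as a facet generate the tangent cone of $M$ at $X$. So this function is minimized on $X$ exactly when $c_{XY}\ge0$ for all these $Y$. Thus (b) and (c) both say that all $c_{XY}$ are nonnegative. ∎

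*Proof of Corollary 4.7.* If facets $F$ and $F'$ meet at an obtuse dihedral angle, then a point of $\operatorname{ri}F'$ projects on $\operatorname{aff}F$ outside $F$. So do nearby points of $\operatorname{ri}M$, which violates Theorem 4.6(c). A polytope with no obtuse dihedral angle is an orthogonal product of simplices ([2]; see [11, Theorems 10 and 12]). This proves necessity.

Conversely, let $M$ be such a product, and let $a_j$ be the inward unit normals of the facets containing $X$. Their Gram matrix $\Gamma$ is positive definite with nonpositive off-diagonal entries, so $\Gamma^{-1}$ has nonnegative entries. We have $\nu-f_X(\nu)=\sum_j\theta_ja_j$, where $\Gamma\theta$ is the vector of distances from $\nu$ to the facet hyperplanes. Hence $\theta\ge0$, which gives Theorem 4.6(b). Proposition 4.4 extends additivity to $M$. ∎

## B PROOF OF THEOREM 5.1

Throughout this appendix the market is budget additive. A direction $z$ is *feasible* at $y\in M$ if $y+\eta z\in M$ for small $\eta>0$. On feasible directions, the one-sided derivative $R'(y;z)$ takes values in $[-\infty,\infty)$, and it is positively homogeneous and subadditive in $z$. It is finite when $y$ lies in the relative interior of a face parallel to $z$.

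**Lemma B.1 (Monotonicity along rays).** *Let $v$ be a vertex, and let $z$ be a positive multiple of a vector in $M-v$. Suppose that $z$ is feasible at $y\in M$, and let $y_\rho=v+\rho(y-v)$ with $0<\rho<1$. Then $R'(y_\rho;z)\le R'(y;z)$.*

*Proof.* First let $y\in\operatorname{ri}M$. For $X=\{v\}$ and $\nu=y_\rho$ we have $A_{1/\rho}=\{y\}$. By (4.1), for each $q\in\partial R(y_\rho)$ there is $q'\in\partial R(y)$ with $q'\cdot z\ge q\cdot z$. At points of $\operatorname{ri}M$, the directional derivative is the support function of the subdifferential [12, Theorem 23.4]. This proves the claim for such $y$.

Integrating along a segment $[y,y+\eta z]\subseteq\operatorname{ri}M$ gives

$$R(y_\rho+\rho\eta z)-R(y_\rho)\le\rho\,[R(y+\eta z)-R(y)].$$

Every segment in $M$ is a limit of parallel segments in $\operatorname{ri}M$. By continuity, the inequality therefore holds whenever $[y,y+\eta z]\subseteq M$. Divide by $\rho\eta$ and let $\eta\downarrow0$. ∎

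**Lemma B.2 (Infinite slope forces two levels).** *Let $F$ be a facet of a face $G$ of $M$. If $R'(y;z)=-\infty$ for some $y\in\operatorname{ri}F$ and some $z$ pointing from $y$ into $G\setminus F$, then $G$ is two-level at $F$.*

*Proof.* Otherwise $G$ has vertices $u,u'\notin F$, with $u'$ farther from $\operatorname{aff}F$ than $u$. The vector $u'-u$ is a positive multiple of $z$ plus a vector parallel to $F$. So it is feasible at $y$, and $R'(y;u'-u)=-\infty$. By Lemma B.1 at $u$, the derivative in this direction is also $-\infty$ at $(u+y)/2$. This is impossible, because that point lies in $\operatorname{ri}G$. ∎

Say that an edge $[v,w]$ of a polygon *flares* if the interior angles at $v$ and $w$ sum to more than $\pi$. Equivalently, the other edges leave $v$ and $w$ in directions $b$ and $b+c(w-v)$ with $c>0$. In an $m$-gon, these angle sums add up to $2(m-2)\pi$ over the $m$ edges. Hence every polygon other than a triangle or a parallelogram has a flaring edge.

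**Lemma B.3 (Flaring forces infinite slope).** *Suppose that $[v,w]$ flares in a two-dimensional face of $M$, and that $R$ is not affine on $[v,w]$. Then $R'(y;b)=-\infty$ for all $y\in(v,w)$.*

*Proof.* For $0<\alpha<1$, let $y=v+\alpha(w-v)$ and define

$$\phi(\alpha)=R(y),\qquad g(\alpha)=R'(y;b),\qquad h(\alpha)=R'(y;b+c(w-v)).$$

By Lemma B.1 at $v$ and at $w$, the function $g$ is nondecreasing and $h$ is nonincreasing. Subadditivity gives

$$g+c\phi'_-\le h\le g+c\phi'_+,$$

where the one-sided derivatives $\phi'_\pm$ are finite. Thus $g$ and $h$ equal $-\infty$ at the same points. By their opposite monotonicity, this happens everywhere or nowhere.

If it happens nowhere, then $c\phi'=h-g$ is nonincreasing on the set where $\phi$ is differentiable. Since $\phi$ is convex, it must then be affine, a contradiction. ∎

*Proof of Theorem 5.1(a).* For an open cost, $\operatorname{ri}\operatorname{dom}C^*\subseteq p(\mathbb R^n)\subseteq\operatorname{ri}M$. So $C^*=R$, and $R$ has no subgradient at any boundary point $y$. By [12, Theorem 23.3], $R'(y;\nu-y)=-\infty$ for all $\nu\in\operatorname{ri}M$. Apply Lemma B.2 to each facet of $M$. ∎

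*Proof of Theorem 5.1(b).* Suppose that a two-dimensional face $G$ is neither a triangle nor a trapezoid. Then $G$ has a flaring edge, and it is not two-level at any edge. For a nondegenerate cost, this contradicts Lemmas B.3 and B.2.

Now let the cost be arbitrary and $G=M$. Choose coordinates in which the flaring edge has $v=(0,0)$, $w=(1,0)$ and $b=(0,1)$. On the interior of $M$, the distributional Hessian of $R$ is a positive semidefinite matrix of Radon measures [5, Section 6.3]. Write it as $S(\nu)\sigma$, where $\sigma$ is its trace and $S(\nu)$ is positive semidefinite with trace one. By strict convexity, $\sigma$ is positive on every nonempty open set.

Let $u,u'$ be any vertices. By Lemma B.1, $\partial_{u'-u}R$ is nondecreasing along rays from $u$. Its distributional derivative along the vector field $\nu-u$ is therefore nonnegative, which means that

$$(\nu-u)^\top S(\nu)\,(u'-u)\ge0\tag{B.1}$$

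for $\sigma$-almost every $\nu$. Choose a sequence of points tending to $(\frac12,0)$ at which all these inequalities hold. Passing to a subsequence, we obtain a positive semidefinite matrix $S$ of trace one that satisfies (B.1) at $\nu=(\frac12,0)$.

The inequalities at $v$ and $w$ give $S_{12}\ge0$ and $cS_{11}+S_{12}\le0$. Hence $S_{11}=S_{12}=0$ and $S_{22}=1$. Since $M$ is not two-level at $[v,w]$, it has vertices with $0<u_2<u'_2$. For these, (B.1) reads $-u_2(u'_2-u_2)\ge0$, which is false. ∎

## C PROOF OF THEOREM 5.3

**Part 1: Two-stage polytopes admit an additive cost.** The function (5.1) is continuous and convex on $M$. It is strictly convex: the entropy term is strictly convex along segments on which $y$ changes, and the quadratic terms are strictly convex along the others. Hence $C=R^*$ is finite, differentiable and nondegenerate, and $C^*=R$.

Fix $\nu=(y,x)\in\operatorname{ri}M$, and let $z_i=x_i/w_i(y)\in\Delta_i$. The Hessian at $\nu$ gives the following squared distance from $\nu$ to $(y',x')\in\operatorname{aff}M$:

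$$\kappa\sum_j\frac{(y'_j-y_j)^2}{y_j}+\sum_i\frac{\|x'_i-w_i(y')z_i\|^2}{w_i(y)}.\tag{C.1}$$

This vanishes only at $\nu$, so Theorem 4.6 applies. We check its condition (c).

A face $X$ is specified by faces $X_0$ of $P$ and $X_i$ of $\Delta_i$. Let $\hat z_i$ be the Euclidean projection of $z_i$ on $\operatorname{aff}X_i$. It spreads the mass of the excluded coordinates equally over the others, so $\hat z_i\in X_i$. For fixed $y'\in\operatorname{aff}X_0$, the minimum of (C.1) over $\operatorname{aff}X$ is attained at $x'_i=w_i(y')\hat z_i$. It remains to show that the minimizer over $\operatorname{aff}X_0$ of the convex function

$$\kappa\sum_j\frac{(y'_j-y_j)^2}{y_j}+\psi(y'),\qquad\psi(y')=\sum_i\|\hat z_i-z_i\|^2\,\frac{w_i(y')^2}{w_i(y)},\tag{C.2}$$

lies in $X_0$.

We have $\|\hat z_i-z_i\|^2\le2$, and each $w_i$ is bounded and bounded away from zero on $P$. So on $P$, the derivatives of $\psi$ in the edge directions $e_k-e_j$ are bounded by a constant $L$ independent of $\nu$ and $X$. Take $\kappa>L$, and let $y'$ minimize (C.2) over $X_0$.

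Suppose that $y'_k=0$ for a coordinate $k$ allowed by $X_0$. Since $y_k>0$, some coordinate $j$ of the same simplex has $y'_j>y_j$. The direction $e_k-e_j$ is feasible in $X_0$, and the derivative of (C.2) along it is at most $-2\kappa+L<0$. This contradicts optimality. Therefore $y'\in\operatorname{ri}X_0$, and $y'$ is also the minimizer over $\operatorname{aff}X_0$. Thus $f_X(\nu)\in X$.

This proves sufficiency in (a). A product of simplices is the case $r=0$. The cost is then a sum of logarithmic market scoring rules, which is open. This gives sufficiency in (b), as was already known from [4].

**Part 2: Coordinates.** For necessity, we may assume $d\ge2$. In case (a), Theorem 5.1 shows that all two-dimensional faces are triangles or trapezoids. In case (b), $M$ is two-level, and so are its faces. The two-dimensional ones are then triangles or parallelograms.

A simple polytope whose two-dimensional faces all have three or four sides is combinatorially a product of simplices ([13]; [14, Theorem 2.1]; this is trivial for $d=2$). Thus the facets split into *blocks*, and a set of facets has a common point exactly when it contains no whole block.

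Place one vertex at the origin and its neighbors at the unit vectors. All but one of the facets in block $i$ then have the form $x_j=0$, for $j$ in an index set $J_i$. The last facet of the block passes through the unit vectors $e_j$ with $j\in J_i$. Hence

$$M=\Bigl\{x\ge0:\ \sum_{j\in J_i}x_j\le w_i(x)\text{ for all }i\Bigr\},\qquad w_i(x)=1+\sum_{k\notin J_i}c_{ik}x_k.$$

Each $w_i$ is positive on $M$, because the facets of a block have no common point.

For $j\in J_i$ and $k\in J_m$ with $i\ne m$, the face in the $(x_j,x_k)$-plane is the quadrilateral

$$0\le x_j\le1+c_{ik}x_k,\qquad0\le x_k\le1+c_{mj}x_j.$$

In case (b) it is a parallelogram. Then all coefficients $c_{ik}$ vanish, and $M$ is a product of simplices, as claimed. In case (a) it is a trapezoid, so

$$c_{ik}c_{mj}=0.\tag{C.3}$$

**Part 3: There is no third stage.** Say that block $i$ *depends on* block $m$ if $c_{ik}\ne0$ for some $k\in J_m$. Suppose that $i$ depends on $m$, and $m$ depends on $l$. By (C.3), $l\ne i$. Choose one coordinate from each of $J_l,J_m,J_i$ so as to witness both dependencies, and relabel these blocks and coordinates as $1,2,3$. They span a face $G$ which is combinatorially a cube:

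$$0\le x_a\le1+\sum_{b\ne a}c_{ab}x_b\quad(a=1,2,3),\qquad c_{21}\ne0,\quad c_{32}\ne0.$$

By (C.3), $c_{12}=c_{23}=0$. If $c_{13}\ne0$, then $c_{31}=0$, and the facet $x_2=1+c_{21}x_1$ of $G$ is the quadrilateral

$$0\le x_1\le1+c_{13}x_3,\qquad0\le x_3\le1+c_{32}+c_{32}c_{21}x_1,$$

which is not a trapezoid. So $c_{13}=0$, and

$$G=\{0\le x_1\le1,\ \ 0\le x_2\le\alpha(x_1),\ \ 0\le x_3\le\beta(x_1,x_2)\}$$

with $\alpha,\beta$ affine and positive on $G$. Substituting $1-x_1$ for $x_1$, and then $\alpha(x_1)-x_2$ for $x_2$, as needed, we may assume that $\alpha$ is strictly increasing and that $\beta$ is strictly increasing in $x_2$.

The edge $\{x_1=1,\,x_2=0\}$ now flares in the face $\{x_1=1\}$ of $G$. Let $y$ be its midpoint. Lemma B.3 gives $R'(y;e_2)=-\infty$, and Lemma B.1 at the origin gives $R'(y/2;e_2)=-\infty$. The point $y/2$ lies in the relative interior of the facet $\{x_2=0\}$ of $G$. By Lemma B.2, $G$ is two-level at this facet. But $G$ has vertices at the distinct positive heights $\alpha(0)$ and $\alpha(1)$, a contradiction.

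**Part 4: Proof of the theorem.** The blocks that depend on no other block have $w_i=1$, and they define a product of simplices $P$. By Part 3, every remaining $w_i$ is a function on $P$ alone.

The projection of $M$ to $P$ is the set where all these functions are nonnegative. They are positive on $M$, so this nonempty set is both closed and open in $P$, and hence equals $P$. Adding one slack coordinate to each block puts $M$ in the form of Definition 5.2. ∎
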